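# Exact Mean-Square Stabilizability of MIMO Networked Control Systems with a Finite Battery, Channel Output Feedback and Observed Energy Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an unstable linear plant whose sensor runs on harvested energy and reaches the controller over a Gaussian MIMO fading channel. We determine, for every finite battery capacity, when the plant can be stabilized in mean square. The fading and the energy arrivals are i.i.d. and observed at both ends, and the channel outputs are fed back to the sensor. The initial state has a density, and both it and the plant noise have finite tenth moments. The condition compares partial products of the unstable eigenvalues with a Gallager exponent of the battery-limited channel. Apart from the case of equality, it is necessary and sufficient in every dimension and at every signal-to-noise ratio. No noiseless link from the sensor to the controller is used. In general the exponent is a limit, enclosed by convergent finite-horizon bounds. It is single-letter when the battery is refilled in every slot. For a scalar plant and a fixed channel, the threshold is then the Rényi capacity of order 1/3.

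## I. Introduction

The designer of a networked control system (NCS) with an energy harvesting sensor must decide how large a harvester and a battery the plant needs. Cai and Lau [1] posed this question for a vector plant and a MIMO fading channel. They designed a limiter and an event-driven precoder, and gave a sufficient condition for stability in terms of $\mathbb E[1/\alpha]+1/\theta$. Here $\alpha$ is the energy arrival and $\theta$ is the battery capacity. Their condition has no converse, and it is void if $\Pr(\alpha=0)>0$. Their controller is also told, without error, whenever the limiter saturates.

On the control side, exact thresholds are known for noiseless digital links [2]. Related conditions cover random rates [3], fading under an average power constraint [4], and linear coding over parallel Gaussian channels [5]. Watkins et al. [6] treat a finite battery with a packet-dropping link. They certify fixed policies and settle stabilizability for scalar plants.

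On the communication side, an infinite battery attains the average-power Shannon capacity [7]. With a finite battery, the capacity is known as a multi-letter limit, with or without knowledge of the arrivals at the receiver [8]. Moment stability, however, is governed by anytime reliability [9]. Sahai [10] bounded this reliability by the uncertainty-focusing bound, which involves Gallager's function. He attained the bound for erasure channels, and for channels with zero-error capacity or a noiseless flow-control link. His scheme for other channels reserves channel uses for flow control and falls strictly short.

A Gaussian channel driven by a finite battery has no zero-error capacity. Every report of saturation or of a decoding error can be misread, and it drains the battery that also powers the data. We show that these reports do not reduce the mean-square threshold. The contributions below hold under the assumptions of Section II, which include output feedback and arrivals observed by the controller.

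- **Exact condition for every battery capacity.** Let $K$ be the plant dimension. Let $h(s)$ be the sum of the $s$ largest unstable log-eigenvalue moduli, interpolated linearly. Let $\mathcal E_\theta$ be the exponent defined in Section III. The plant is stabilizable if
$$\rho\,h(2/\rho)<\mathcal E_\theta(\rho)\quad\text{for all }\rho\in[2/K,2].\tag{1}$$
If the inequality is strictly reversed for one such $\rho$, the mean square grows exponentially under every policy.
- **Data and error reports without loss of exponent.** We construct a code that carries data at the full Gallager exponent. The same transmission tells the controller whether its earlier decisions were right, with the reliability that mean-square stability requires.
- **Explicit battery requirements.** We give a single-letter formula for a battery refilled in every slot, and general bounds from a dynamic program whose only state is the battery level. For fixed channels with equal singular values, we give a closed form with an explicit error term.

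The construction uses several known ideas: Gallager's and Arıkan's bounds [11], [12], iterated description of the decoder's remaining uncertainty [13], and Blackwell's balancing of two objectives [14]. It also uses confirmation and backtracking [15]–[17], max-weight scheduling [18], and a higher-moment potential for quantizer overflow [2].

*Notation.* Logarithms are natural, $a^+=\max(a,0)$, and $\mathrm{KL}(a\|b)$ is the binary relative entropy. For $\rho>0$ we write
$$\beta=\frac1{1+\rho},\qquad \kappa=\frac{\rho}{2(1+\rho)}.$$
The soft maximum of a vector $q$ is $F_\delta(q)=\delta^{-1}\log\sum_j e^{\delta q_j}$. Finite constants $C$ and $C'$ may change from line to line.

## II. System Model

### A. Plant Model

The state $\mathbf x(t)\in\mathbb R^K$ obeys
$$\mathbf x(t+1)=\mathbf A\mathbf x(t)+\mathbf B\mathbf u(t)+\mathbf w(t).$$

**Assumption 1** *(Plant).* The pair $(\mathbf A,\mathbf B)$ is stabilizable, the $\mathbf w(t)$ are i.i.d., and $\mathbf x(0)$ has a density. Both $\mathbf w(t)$ and $\mathbf x(0)$ have finite tenth moments.

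Order the eigenvalues of $\mathbf A$ so that $|\mu_1|\ge\dots\ge|\mu_K|$, and put $a_i=\log\max(1,|\mu_i|)$. For $s\in[1,K]$ define
$$h(s)=\max\Big\{\sum_i t_ia_i:\ 0\le t_i\le1,\ \sum_i t_i=s\Big\}.\tag{2}$$
Thus $e^{h(K)}$ is the instability measure $\mathcal M(\mathbf A)$ used in [1].

### B. Channel and Energy Queue Model

The sensor sends $\mathbf s(t)\in\mathbb C^{N_s}$ and the controller receives
$$\mathbf y(t)=\mathbf H(t)\mathbf s(t)+\mathbf z(t),\qquad \mathbf z(t)\sim\mathcal{CN}(0,\mathbf I_{N_c}).$$
With unit slot duration and capacity $0<\theta<\infty$, the battery satisfies
$$\|\mathbf s(t)\|^2\le E(t),\qquad E(t+1)=\min\{E(t)-\|\mathbf s(t)\|^2+\alpha(t),\ \theta\}.\tag{3}$$
The initial level $E(0)\in[0,\theta]$ is fixed.

**Assumption 2** *(Environment).* Each of the sequences $\mathbf H(t)$, $\alpha(t)\ge0$ and $\mathbf z(t)$ is i.i.d. The laws of $\mathbf H$ and $\alpha$ are arbitrary. These sequences, $\mathbf w$ and $\mathbf x(0)$ are mutually independent.

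We call $(\mathbf H,\alpha)$ the *environment*. A singular value decomposition and scaling by $\sqrt2$ turn each slot into the eigenchannels
$$Y_j=X_j+Z_j\in\mathbb R^2,\qquad Z_j\sim\mathcal N(0,\mathbf I_2),\qquad j=1,\dots,N_c.$$
Energy $e_j$ on eigenchannel $j$ gives received energy $\|X_j\|^2=2\sigma_j^2e_j$, where $\sigma_j\ge0$ is the singular value. A single index $i$ will range over pairs (slot, eigenchannel).

### C. Information Structure

The sensor chooses $\mathbf s(t)$ from $\mathbf x$ and $\mathbf H$ up to time $t$, and from $\mathbf y$ and $\alpha$ up to time $t-1$. It must satisfy (3) for all values of these variables. The controller chooses $\mathbf u(t)$ from $\mathbf y$ and $\mathbf H$ up to time $t$, and from $\alpha$ up to time $t-1$. The two ends may share randomness, which they can extract from the noise in one silent slot.

This differs from [1] in two directions. We allow general coding, output feedback and observed arrivals. On the other hand, the controller is not given the battery level, the precoder or a saturation indicator.

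**Definition 1** *(Stability).* The plant is stable if $\limsup_n\frac1n\sum_{t=1}^n\mathbb E\|\mathbf x(t)\|^2<\infty$.

## III. Gallager Exponent of the Battery-Limited Channel

An *$n$-slot encoder from level $e$* is a sensor rule as above, with the plant replaced by a random seed $U$, that satisfies (3) with $E(0)=e$. The seed is independent of the environment and the noise. For a fixed environment, let $W(Y|U)$ be the density of all the outputs. Put
$$D_\rho=-\log\int\big(\mathbb E_U W(Y|U)^\beta\big)^{1/\beta}dY,\qquad J_n(\rho,e)=\inf\mathbb E\,e^{-D_\rho}.\tag{4}$$
The last expectation is over the environment, and the infimum is over encoders. By Jensen's inequality, $D_\rho$ is nonnegative and nondecreasing in $\rho$.

An *allocation* is a choice of energies $e_i$ that satisfies (3) and depends causally on the environment alone. Its received energies are $G_i=2\sigma_i^2e_i$. For slot totals $e(t)$, constraint (3) is equivalent to
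$$\sum_{r\le t}e(r)\le E(0)+\sum_{r<t}\alpha(r),\qquad \sum_{r=k}^te(r)\le\theta+\sum_{r=k}^{t-1}\alpha(r)\quad(1\le k\le t).$$
Hence averages of feasible energy sequences are feasible. Also, whatever is feasible from level $0$ is feasible from every level.

Define
$$\Psi_\rho(G)=\min_{0<r\le\kappa}\big\{rG+(1+\rho)\,\mathrm{KL}(2\kappa\|2r)\big\}\le\kappa G,\tag{5}$$
$$\varphi_\rho(P)=P/2-\log\mathbb E\cosh^{1+\rho}(\beta\sqrt P\,N),\qquad N\sim\mathcal N(0,1).\tag{6}$$
Direct substitution shows that $\varphi_\rho(P)$ is the value of $D_\rho$ for equiprobable inputs $\pm\sqrt P$ on one real coordinate.

**Lemma 1** *(Gaussian Bound).* For every encoder from level $e$ there is an allocation from level $e$ such that $D_\rho\le\sum_i\Psi_\rho(G_i)$ in every environment.

*Proof:* See Appendix A.

**Lemma 2** *(The Exponent).* The limit
$$\mathcal E_\theta(\rho)=-\lim_n\tfrac1n\log J_n(\rho,e)$$
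exists, is finite, and does not depend on $e$. For every $n$,
$$-\tfrac1n\log J_n(\rho,0)\le\mathcal E_\theta(\rho)\le-\tfrac1n\log J_n(\rho,\theta).\tag{7}$$

*Proof:* See Appendix B.

## IV. Event-Driven Coding via Lyapunov Optimization

Fix the constants
$$\lambda=\frac{26}{33},\qquad\bar\lambda=1-\lambda,\qquad\nu=\frac{3-\sqrt3}6.$$
They satisfy $2\nu(1-\nu)=\frac13<2\lambda\bar\lambda$, $\nu<\bar\lambda$ and $2\nu<\lambda$. In Sections IV-A and IV-B we assume
$$0<\rho\le2,\qquad0<\gamma_\rho<\mathcal E_\theta(\rho),\qquad0<\gamma<\mathcal E_\theta(2).$$

### A. Blocks with a Data Mode and an Alarm Mode

> **Challenge 1:** Reporting errors without taking exponent away from the data.

A *block* of $\ell$ slots consists of two signaling rules, both feasible from an empty battery. The *data mode* carries a $b$-bit message. The *alarm mode* announces that the controller has made a mistake. Without knowing the mode, the controller computes three things:

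- a score $S$, which is evidence for the data mode;
- a ranking of the $2^b$ messages, in which the true message has rank $R$;
- a number $D\ge0$ that depends only on the environment.

By feedback the sensor knows them too. Expectations in the two modes are written $\mathbb E_{\rm d}$ and $\mathbb E_{\rm a}$.

**Lemma 3** *(Block Code).* There is $\eta>0$ with the following property. For arbitrarily large $\ell$, some $b=O(\ell)$ and every $\tau\in[0,1]$, there is a block with $D\le C\ell$ such that
$$\Theta=\exp\{(1-\tau)(\gamma_\rho\ell-D)+\tau(\gamma\ell-\lambda S)\}$$
satisfies, for every message,
$$\max\big\{\mathbb E_{\rm d}\Theta,\ \ \mathbb E_{\rm a}[\Theta e^S],\ \ \mathbb E_{\rm d}[\Theta e^D(R2^{-b})^\rho]\big\}\le e^{-\eta\ell}.\tag{8}$$
For fixed $\ell$, each exponential moment of $|S|$ is bounded uniformly in $\tau$, the mode and the message.

*Proof:* See Appendix C.

The weight $\tau$ measures how urgently confirmation is needed. For small $\tau$ we use a nearly optimal encoder, made almost orthogonal to the alarm signal. For large $\tau$ we put a confirmation signal on the in-phase axis and binary data on the quadrature axis. The main point of the proof is that these two constructions cover all of $[0,1]$ when $\rho\le2$.

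### B. Frames and Single Bits

A *frame* of $n$ slots is a sequence of blocks sent in a common mode. In data mode it carries a prefix of an infinite bit string. Let $S_t$ be the total score after $t$ slots, for $t$ a multiple of $\ell$.

**Lemma 4** *(Frame Code).* There are $\ell$, $\eta>0$ and $C$ such that, for every multiple $n$ of $\ell$, some frame satisfies
$$\mathbb E_{\rm d}e^{\gamma t-\lambda S_t}\le Ce^{-\eta t},\qquad\mathbb E_{\rm a}e^{\gamma t+\bar\lambda S_t}\le Ce^{-\eta t}\qquad(t\le n).\tag{9}$$
After a data frame, the sensor can compute a *trailer* of $O(\log n)$ bits. The trailer and the controller's observations determine an integer $L\in[0,Cn]$ and the first $L$ bits of the string, where
$$\mathbb E_{\rm d}2^{-\rho L}\le Ce^{-\gamma_\rho n}.\tag{10}$$
These bounds hold for every string.

**Lemma 5** *(Single Bits).* There is $C$ such that, for every $c>0$, one bit can be sent from an empty battery in a random time $T$ known at both ends, with
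$$\mathbb Ee^{\gamma T}\le Ce^{\nu c},\qquad\mathbb E[e^{\gamma T};\text{error}]\le Ce^{-(1-\nu)c}.$$

*Proofs:* See Appendix E.

### C. State Tracker and Mode Scheduling

For the rest of Section IV, assume (1). For each $\rho\in[2/K,2]$ choose $\gamma_\rho$ strictly between the two sides of (1). By compactness there are a finite set $\mathcal R$ and $\varepsilon>0$ such that every $\rho'\in[2/K,2]$ has some $\rho\in\mathcal R$ with
$$\min(1,\rho'/\rho)\,\gamma_\rho\ge\rho'h(2/\rho')+5\varepsilon.\tag{11}$$
Decrease $\varepsilon$ until $\gamma:=2a_1+4\varepsilon<\mathcal E_\theta(2)$. Apply Lemma 4 to each $\rho\in\mathcal R$, with a common $\eta\le\varepsilon$ and a common frame length $n$. From now on, $C$ is independent of the design parameters $c,n,\delta$, while $C'$ may depend on them.

Group the eigenvalues by their value of $a_i$. Choose coordinates in which $\mathbf A$ is block diagonal, with a block $\mathbf A_j$ of size $d_j$ for group $j$ and $\|\mathbf A_j\|\le e^{\bar a_j}$. Here $\bar a_j$ is the group's value of $a_i$ plus $\varepsilon$.

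The sensor can reproduce the controls, so it knows the uncontrolled state
$$\xi(t+1)=\mathbf A\xi(t)+\mathbf w(t),\qquad\xi(0)=\mathbf x(0).$$
A *tracker* is a center $\hat\xi$ together with log-radii $q_j\ge q_0$, one for each group. Initially $\hat\xi=0$ and $q_j=q_0$. In each slot a tracker evolves by $\hat\xi\mapsto\mathbf A\hat\xi$ and $q\mapsto q+\bar a$. Its overflow ratio and potential are
$$\omega=\max\{1,\max_je^{-q_j}\|\xi_j-\hat\xi_j\|\},\qquad\Phi=e^{2F_\delta(q)}\omega^{10}.$$
With $\Xi(t)=(1+e^{-q_0}\|\mathbf w(t)\|)^{10}$, we have
$$\omega(t+1)^{10}\le\Xi(t)\,\omega(t)^{10},\qquad\Phi(t+1)\le e^{2a_1+2\varepsilon}\,\Xi(t)\,\Phi(t).\tag{12}$$
Fix $q_0$ so large that $\mathbb E\,\Xi\le e^\varepsilon$.

At the start of a frame, compute the probability vector $p=\nabla F_\delta(q)$. Choose the group $j$ that maximizes $p_j/d_j$. Then $\rho'=2p_j/d_j$ lies in $[2/K,2]$, and we use the frame for the $\rho$ given by (11).

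Put $i=\lceil\log\omega\rceil$. The string to be sent interleaves the binary digits of the coordinates of
$$e^{-q_j-i}(\xi_j-\hat\xi_j)\in[-1,1]^{d_j}.$$
Append $\min(i,n^2)$ to the trailer, and pad it to a fixed length $m=O(\log n)$. Put $\bar S=\min(S_n^+,n^2)$. The trailer updates the tracker, as of the start of the frame, in one of two ways.

- **Refinement**, if $i\le\bar S/10$. Move $\hat\xi_j$ to the center of the dyadic box specified by the $L$ bits. Add $i+\log(2\sqrt K)$ to all log-radii and subtract $(L\log2)/d_j$ from $q_j$. Raise $q_j$ to $q_0$ if it is smaller.
- **Zoom-out**, otherwise, or if the trailer cannot be parsed. Add $\bar S/10$ to all log-radii.

**Lemma 6** *(Tracker Drift).* Let a data frame start at time $t$ and run to its end. Let $\Phi^+$ be the potential of the tracker updated with the true trailer, and let $\mathcal F_t$ be the history before slot $t$, including $\xi(t)$. If $\delta$ is small enough, depending on $n$, then
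$$\mathbb E[e^{\varepsilon n}\Phi^+(t+n)\mid\mathcal F_t]\le Ce^{-\eta n}\Phi(t)+C'.$$

*Proof:* See Appendix F.

### D. Recovery from Trailer Errors

> **Challenge 2:** Trailers and corrections cross the same noisy channel as the data.

Both ends keep a stack of *segments*: a frame, its $m$ received trailer bits, the next frame, and so on. A bit has height $1$, and a frame has height $1+\lceil\bar S/c\rceil$. Let $\pi_k$ be the total height of the first $k$ segments. With $N\ge1$ segments on the stack, an integer *pointer* satisfies $\pi_{N-1}<\pi\le\pi_N$. Initially the stack is empty and $\pi=\pi_0=0$.

A prefix of the stack is *valid* if all its trailer bits are correct. The sensor knows which prefixes are valid. The controller's tracker is obtained by applying, in order, all frames whose $m$ bits are on the stack.

The protocol proceeds in *moves*. In each move the sensor first uses Lemma 5 to send "up" if the whole stack is valid, and "down" otherwise.

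1. If "down" is received, $\pi$ falls by one unless it is $0$. The top segment is deleted if $\pi$ reaches $\pi_{N-1}$.
2. If "up" is received and $\pi<\pi_N$, then $\pi$ rises by one.
3. If "up" is received and $\pi=\pi_N$, the next segment is transmitted.
   - A trailer bit is sent by Lemma 5, and the received value is pushed. If the stack is invalid, the sensor sends an arbitrary bit.
   - A frame is chosen from the controller's tracker. It is sent in data mode if the stack is valid and in alarm mode otherwise. It is abandoned as soon as $S_t<-c$, leaving the stack unchanged. If this never happens, it is pushed.

After a push, the pointer is set to the new top.

Put $\zeta=e^c$. For a valid prefix of $k$ segments, apply all its frames with their true trailers. Let $\Phi_k$ be the potential of the resulting tracker, multiplied by $\zeta$ for each trailer bit still missing from the prefix. Let $k^*$ be the length of the longest valid prefix. The Lyapunov function is
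$$V=\begin{cases}\displaystyle\sum_{k<N}\Phi_k\zeta^{-\lambda(\pi-\pi_k)}+\Phi_N\zeta^{\bar\lambda(\pi_N-\pi)},&k^*=N,\\[3mm]\displaystyle\zeta^{\bar\lambda(\pi-\pi_{k^*})}\sum_{k\le k^*}\Phi_k\zeta^{-\lambda(\pi_{k^*}-\pi_k)},&k^*<N.\end{cases}\tag{13}$$
The stack and the pointer change only at the ends of moves.

**Lemma 7** *(Lyapunov Drift).* Given $\eta_0>0$, one can choose $c$, then $n$, then $\delta$, so that a move starting at time $t$ and lasting $T$ slots satisfies
$$\mathbb E[e^{\varepsilon T}V(t+T)\mid\mathcal F_t]\le\eta_0V(t)+C'.$$
The controller's tracker satisfies $\|\xi-\hat\xi\|^2\le C'V$ at all times.

*Proof:* See Appendix G.

## V. Stability Analysis

### A. Necessary and Sufficient Condition

**Theorem 1** *(Stabilizability with a Finite Battery).* Adopt Assumptions 1 and 2 and the information structure of Section II-C, and let $0<\theta<\infty$.

1. If $\rho h(2/\rho)<\mathcal E_\theta(\rho)$ for all $\rho\in[2/K,2]$, then some policy achieves $\sup_t\mathbb E\|\mathbf x(t)\|^2<\infty$.
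2. If $\rho h(2/\rho)>\mathcal E_\theta(\rho)$ for some $\rho\in[2/K,2]$, then every policy has
$$\liminf_t\tfrac1t\log\mathbb E\|\mathbf x(t)\|^2\ge\rho h(2/\rho)-\mathcal E_\theta(\rho)>0.$$

*Proof:* See Appendix H.

For a scalar unstable plant, (1) reads $2\log|\mu_1|<\mathcal E_\theta(2)$. If all $K$ eigenvalues have the same modulus, monotonicity in $\rho$ reduces (1) to
$$\log\mathcal M(\mathbf A)<\tfrac K2\,\mathcal E_\theta(2/K).$$

### B. Battery and Energy Arrival Requirements

For a continuous function $\psi\ge0$, put $V_0=1$ and
$$V_{n+1}(e)=\mathbb E_{\mathbf H}\inf_{\sum_je_j\le e}\Big\{e^{-\sum_j\psi(2\sigma_j^2e_j)}\ \mathbb E_\alpha V_n\Big(\min\{e-\textstyle\sum_je_j+\alpha,\theta\}\Big)\Big\}.$$
Let $\mathcal B_\theta[\psi]=-\lim_n\frac1n\log V_n(\theta)$.

**Corollary 1** *(Evaluation of the Exponent).* Under Assumption 2, let $0<\rho\le2$.

(a) If $\alpha\ge\theta$ almost surely, then $\mathcal E_\theta(\rho)=-\log J_1(\rho,\theta)$. If also $\mathbf H$ is fixed, then $\mathcal E_\theta(\rho)/\rho$ is the Rényi capacity of order $1/(1+\rho)$ under the constraint $\|\mathbf s\|^2\le\theta$.

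(b) In general, $\mathcal B_\theta[2\varphi_\rho(\cdot/2)]\le\mathcal E_\theta(\rho)\le\mathcal B_\theta[\Psi_\rho]$.

(c) If $\mathbf H=\sigma\mathbf I_N$, then
$$0\le-\log\mathbb E\exp\Big(-\frac{\rho\,\sigma^2\min(\alpha,\theta)}{1+\rho}\Big)-\mathcal E_\theta(\rho)\le\frac{\sigma^4\theta^2}{10N}.$$

*Proof:* See Appendix I.

For the channel in (c), Theorem 1 gives three design rules.

- *Battery capacity.* A scalar plant requires $\mu_1^2\,\mathbb E\,e^{-\frac23\sigma^2\min(\alpha,\theta)}\le1$. It is stabilizable if it is unstable and the left side is below $e^{-\sigma^4\theta^2/(10N)}$. Finiteness of $\mathbb E[1/\alpha]$ plays no role.
- *Energy arrivals.* Whatever the battery, a scalar plant requires $\sigma^2\mathbb E\alpha\ge3\log|\mu_1|$. At low signal-to-noise ratio this is three times the energy that Shannon capacity would suggest.
- *Spread of the eigenvalues.* As $\sigma\to0$, the supportable $\log\mathcal M(\mathbf A)$ for $K$ equal moduli is asymptotic to $\frac K{K+2}\sigma^2\mathbb E\min(\alpha,\theta)$. So $\mathcal M(\mathbf A)$ alone does not decide stabilizability.

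## VI. Numerical Examples

Take one antenna at each end, a fixed gain $\sigma$, and $\alpha\ge\theta$. Corollary 1(b) gives
$$2\varphi_\rho(\sigma^2\theta)\le\mathcal E_\theta(\rho)\le\Psi_\rho(2\sigma^2\theta),$$
where $\varphi_1(P)=-\log\frac{1+e^{-P/2}}2$ and $\varphi_2(P)=-\log\frac{1+3e^{-4P/9}}4$.

For a scalar plant and $\sigma^2\theta=1$, the critical $|\mu_1|$ lies between $1.3682$ and $1.3684$. The average-power Shannon capacity corresponds to $|\mu_1|=2$.

The plant simulated in [1] has a complex pair of eigenvalues with $\mathcal M(\mathbf A)=1.58$, so (1) becomes $\mathcal E_\theta(1)>\log1.58$. On the present channel, its critical battery capacity satisfies $1.047<\sigma^2\theta<1.052$. The average-power Shannon capacity would suggest $0.58$.

## VII. Conclusion

With output feedback and an environment observed at both ends, condition (1) decides mean-square stabilizability for every finite battery, except at equality. Saturation reports and error recovery can share the noisy channel and the battery with the data without lowering the threshold. The scheme is an existence result, and its block lengths and constants are large. We have not treated the boundary case or arrivals hidden from the controller.

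## Appendix

### A. Proof of Lemma 1

Fix the environment. Let $\mathsf n$ be the standard normal density on $\mathbb R^2$. For $0<r\le\kappa$, let $Q_r$ be the centered normal density with covariance $\frac{\rho(1-2r)}{2r}\mathbf I_2$. Completing the square gives
$$\int\mathsf n(y-x)^\beta Q_r(y)^{1-\beta}dy=\exp\{-\beta[r\|x\|^2+(1+\rho)\mathrm{KL}(2\kappa\|2r)]\}.$$
Run the encoder over the auxiliary channel whose transition density is this integrand, normalized. Write $\tilde{\mathbb E}$ for the resulting expectation.

Choose the parameters slot by slot. Let $e_i$ be the $\tilde{\mathbb E}$-mean energy, so that $G_i=\tilde{\mathbb E}\|X_i\|^2$, and let $r_i$ be the minimizer in (5) for $G_i$. Each $e_i$ depends only on the causal environment and on the parameters of earlier slots. As an average of feasible sequences, $(e_i)$ is an allocation.

With $Q=\prod_iQ_{r_i}$, the inequalities of Hölder and Jensen give
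$$e^{-\beta D_\rho}\ge\int\mathbb E_UW^\beta\,Q^{1-\beta}dY=\tilde{\mathbb E}\,e^{-\beta\sum_i[r_i\|X_i\|^2+(1+\rho)\mathrm{KL}(2\kappa\|2r_i)]}\ge e^{-\beta\sum_i\Psi_\rho(G_i)}.\qquad\blacksquare$$

### B. Proof of Lemma 2

We omit $\rho$. Concatenating encoders with independent seeds gives $J_{n+k}(0)\le J_n(0)J_k(0)$.

Next take an $(n+k)$-slot encoder from level $\theta$. Fix the outputs and the environment of the first $n$ slots, and reweight the law of $U$ by the $\beta$-th power of their likelihood. What remains is a $k$-slot encoder from level $\theta$. Hence $J_{n+k}(\theta)\ge J_n(\theta)J_k(\theta)$.

By Fekete's lemma, the left side of (7) converges to its supremum $\mathcal E^-$, and the right side converges to its infimum $\mathcal E^+$. Since $J_n(e)$ is nonincreasing in $e$, we have $\mathcal E^-\le\mathcal E^+$. Lemma 1 gives $J_1(\theta)\ge\mathbb Ee^{-\theta\|\mathbf H\|^2}>0$, so $\mathcal E^+$ is finite. It remains to prove $\mathcal E^-\ge\mathcal E^+$.

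Let $p_0=\Pr(\alpha=0)$. If no energy arrives and $\|\mathbf H\|\le\Lambda$ throughout, Lemma 1 gives $D_\rho\le\Lambda^2\theta$. Thus
$$J_n(\theta)\ge\big(p_0\Pr(\|\mathbf H\|\le\Lambda)\big)^ne^{-\Lambda^2\theta}.$$
Letting $n\to\infty$ and then $\Lambda\to\infty$ gives $p_0\le e^{-\mathcal E^+}$.

For $0<g<\mathcal E^+$ we can therefore choose $r>0$ with $\mathbb Ee^{-r\alpha}\le e^{-g}$. The time $T$ for a silent sensor to fill an empty battery then satisfies $\Pr(T>k)\le e^{r\theta-gk}$. Waiting until $T$ gives
$$J_n(0)\le\sum_{k\le n}\Pr(T=k)J_{n-k}(\theta)+\Pr(T>n)\le C(n+1)e^{-gn},$$
where $J_0=1$. So $\mathcal E^-\ge g$. ∎

### C. Proof of Lemma 3

Put $v=\lambda\tau$ and $\chi=v(1-v)/2$. We use the following inequality, which is proved in Appendix D.

**Lemma 8** *(Energy Splitting).* For $2/13\le v\le\lambda$ there are $m_{\rm d},m_{\rm a}\in[0,1]$ with the following property. Given $0<\rho\le2$ and $G',G''\ge0$, put
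$$G^{\rm d}=(1-m_{\rm d})G'+m_{\rm d}G'',\qquad G^{\rm a}=(1-m_{\rm a})G'+m_{\rm a}G''.$$
Then there is $P\in[0,G^{\rm d}]$, a continuous function of $G'$, such that
$$(1-\tau)\varphi_\rho(P)+\chi\big(\sqrt{G^{\rm d}-P}+\sqrt{G^{\rm a}}\big)^2\ge(1-\tau)\Psi_\rho(G')+\tau G''/3.\tag{14}$$

*1) Preparation.* By Lemma 2 there are $n_0$ and two $n_0$-slot encoders from level $0$, the first with $\mathbb Ee^{-D_\rho}<e^{-n_0\gamma_\rho}$ and the second with $\mathbb Ee^{-D_2}<e^{-n_0\gamma}$. Lemma 1 supplies allocations with $D_\rho\le\sum\Psi_\rho(G_i')$ and $D_2\le\sum G_i''/3$, respectively.

Set both allocations to zero in slots where $\|\mathbf H\|>\Lambda$, and replace the number $D_\rho$ by $\min(D_\rho,\Lambda)$. Repeat everything independently $\ell/n_0$ times, and let $D^\circ$ be the sum of the capped values of $D_\rho$. Dominated convergence, applied to one period, gives $\Lambda$ and $\eta>0$, independent of $\ell$, such that
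$$\max\{\mathbb Ee^{-D^\circ},\ \mathbb Ee^{-\sum\Psi_\rho(G_i')}\}\le e^{-(\gamma_\rho+2\eta)\ell},\qquad\mathbb Ee^{-\sum G_i''/3}\le e^{-(\gamma+2\eta)\ell}.\tag{15}$$

*2) Rank bound.* Give each message an independent shared seed, and rank the messages by likelihood. Fix the environment. Given the true seed $U$ and the outputs, $R-1$ is at most a binomial variable with mean at most $2^bp$, where
$$p=\mathbb E_{U'}W(Y|U')^\beta\big/W(Y|U)^\beta.$$
The conditional mean of $R^2$ is thus at most $(2+2^bp)^2$. Since $\rho\le2$, that of $R^\rho$ is at most $(2+2^bp)^\rho$. Averaging, and using $1-\beta\rho=\beta$, gives
$$\mathbb E(R2^{-b})^\rho\le8\cdot2^{-b\rho}+2\int(\mathbb E_UW^\beta)^{1/\beta}dY.\tag{16}$$
Both constructions below have $D\le C\ell$. Choose $b=O(\ell)$ so that $2^{-b\rho}\le e^{-D}$ always.

*3) The case $v\le2/13$.* Let $g_i=(\sqrt{G_i''},0)$. The alarm mode sends $X=g$. Put
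$$D=D^\circ,\qquad S=\tfrac12\|g\|^2-\langle g,Y\rangle,\qquad Y'=Y-vg.$$
The data mode runs the repeated first encoder with signs $\epsilon_t=\pm1$. The encoder is fed the outputs $\epsilon_kY'(k)$, $k<t$, and it proposes a signal $\tilde X(t)$. The sensor sends $X(t)=\epsilon_t\tilde X(t)$. This is feasible, because the encoder satisfies (3) whatever outputs it is fed.

The signs are chosen as follows. The number $c_t=\langle g(t),\tilde X(t)\rangle$ satisfies $|c_t|\le2\Lambda^2\theta$. Divide $[0,2\Lambda^2\theta]$ into finitely many intervals of length at most $\eta/2$. For each interval, add a list of $\ell$ fair signs to the seed. Let $\epsilon_t$ be $\operatorname{sgn}c_t$ times the next unused sign in the list for $|c_t|$, where $\operatorname{sgn}0=1$.

Condition the lists on all their partial sums having modulus at most $\ell^{2/3}$. By Kolmogorov's inequality, this event has probability at least $1/2$ for large $\ell$. It guarantees, for all outputs,
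$$|\langle g,X\rangle|\le\eta\ell/2+O(\ell^{2/3}).\tag{17}$$

Rank the messages by the likelihood they would have if $Y'$ were the channel output. For the enlarged seed this likelihood is $W(\epsilon Y'|U)$. Fix $Y'$. Without the conditioning, each slot reads a fresh sign, so $\epsilon$ is uniform and independent of $U$. The conditioning at most doubles expectations. By Jensen's inequality and a change of signs, the integral in (16) is therefore at most
$$2^{1+\rho}\int\big(\mathbb E_\epsilon\mathbb E_UW(\epsilon Y'|U)^\beta\big)^{1/\beta}dY'\le8e^{-D}.$$

In data mode,
$$e^{-vS}=e^{-\chi\|g\|^2}\cdot e^{v\langle g,X\rangle}\cdot e^{v\langle g,Z\rangle-v^2\|g\|^2/2}.$$
The last factor is a change of measure under which $Y'-X$ is standard noise. Under that measure, (16) gives $\mathbb E(R2^{-b})^\rho\le24e^{-D}$. In alarm mode, $\mathbb E_{\rm a}e^{(1-v)S}=e^{-\chi\|g\|^2}$ given the environment.

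Since $v\le2/13$, we have $\lambda(1-v)\ge2/3$, and hence $\chi\ge\tau/3$. By (17), each expectation in (8) is therefore at most
$$24\,e^{\eta\ell/2+O(\ell^{2/3})}\,e^{((1-\tau)\gamma_\rho+\tau\gamma)\ell}\ \mathbb E\,e^{-(1-\tau)D^\circ-\tau\sum G_i''/3}.$$
Hölder's inequality and (15) bound this by $e^{-\eta\ell}$ for large $\ell$.

*4) The case $v>2/13$.* Apply Lemma 8 at each index $i$. The data and alarm modes send, respectively,
$$X_i=\Big(-\sqrt{G_i^{\rm d}-P_i},\ \pm\sqrt{P_i}\Big),\qquad X_i=\Big(\sqrt{G_i^{\rm a}},\ 0\Big).$$
The seed consists of the independent fair signs. Each mode spends a convex combination of the two allocations, so it is feasible.

Let $S$ be the log-likelihood ratio of data against alarm, computed from the first coordinates. Rank the messages using the second coordinates, and put $D=\sum\varphi_\rho(P_i)$. Given the environment, $S$ and $R$ are independent, and (16) gives $\mathbb E_{\rm d}(R2^{-b})^\rho\le10e^{-D}$. Also,
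$$\mathbb E_{\rm d}e^{-vS}=\mathbb E_{\rm a}e^{(1-v)S}=\exp\Big\{-\chi\sum_i\Big(\sqrt{G_i^{\rm d}-P_i}+\sqrt{G_i^{\rm a}}\Big)^2\Big\}.$$
Now (14), Hölder's inequality and (15) bound each expectation in (8) by $10e^{-2\eta\ell}$, which suffices for large $\ell$.

In both cases, $S$ is a term of size $O(\ell)$ plus a conditionally Gaussian term of variance $O(\ell)$. This proves the claim about exponential moments. ∎

### D. Proof of Lemma 8

Suppose first that $v\ge7/33$. Then $4\chi\ge2\lambda\bar\lambda>1/3$. Take $m_{\rm d}=m_{\rm a}=\tau$ and $P=0$, and use $\Psi_\rho(G')\le G'/3$.

Now let $2/13\le v\le7/33$. Put $k=\beta^2(1-\beta)/4$ and $r_0=9/40$.

*1) A lower bound on $\varphi_\rho$.* Let $M(s)=\mathbb E\cosh^{1+\rho}(\sqrt sN)$. The heat equation gives
$$(\log M)'(s)=\tfrac{1+\rho}2\big(1+\rho\,T_\rho(s)\big),$$
where $T_\rho(s)$ is the mean of $\tanh^2(\sqrt sN)$ under the normalized weight $\cosh^{1+\rho}(\sqrt sN)$. Its derivative in $\rho$ is the covariance of two increasing functions of $|N|$, so it is nonnegative. Hence
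$$T_\rho(s)\le T_2(s)=1-\frac4{e^{4s}+3}\le\frac{4s}3.$$
The last step holds because $T_2(0)=0$ and $T_2'=16e^{4s}/(e^{4s}+3)^2\le4/3$. Integrating up to $s=\beta^2P$ yields
$$\varphi_\rho(P)\ge\kappa P-\tfrac43kP^2.\tag{18}$$

*2) An upper bound on $\Psi_\rho$.* Write $G'=G_1+G_2$, where
$$G_1=\min\{G',\ (\kappa-r_0)^+/(0.99k)\}.$$
We claim that
$$\Psi_\rho(G')\le\kappa G_1-0.495\,kG_1^2+r_0G_2.\tag{19}$$
For $\kappa\le r_0$ this follows from (5). Otherwise take $r=\kappa-0.99kG_1\in[r_0,\kappa]$ in (5), and note that $r=r_0$ whenever $G_2>0$. On $[2r,2\kappa]\subset[0.45,1-\beta]$ we have $x(1-x)\ge0.99\beta(1-\beta)$. Therefore
$$(1+\rho)\mathrm{KL}(2\kappa\|2r)=\frac1\beta\int_{2r}^{2\kappa}\frac{2\kappa-x}{x(1-x)}dx\le\frac{(\kappa-r)^2}{1.98k}=0.495\,kG_1^2,$$
which gives (19).

Take $P=3G_1/5$. Since $\frac43(\frac35)^2=0.48$ and $\kappa\le1/3$, inequalities (18) and (19) give
$$\Psi_\rho(G')\le\varphi_\rho(P)+\tfrac2{15}G_1+r_0G_2.\tag{20}$$

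*3) The confirmation term.* Put $A_0=(1+\sqrt{2/5})^2>2.66$ and
$$m_{\rm a}=\frac\tau{3\chi A_0}=\frac2{3\lambda(1-v)A_0}<0.41,\qquad m_{\rm d}=\tfrac25m_{\rm a}.$$
With $G_3=(1-m_{\rm a})G_1+m_{\rm a}G''$, we have
$$G^{\rm d}-P=\tfrac25G_3+(1-m_{\rm d})G_2,\qquad G^{\rm a}=G_3+(1-m_{\rm a})G_2.$$
The function $(\sqrt x+\sqrt y)^2$ is superadditive, and $(\sqrt{0.836}+\sqrt{0.59})^2>2.8$. So the second term in (14) is at least
$$\chi A_0G_3+2.8\chi G_2=(\chi A_0-\tau/3)G_1+\tau G''/3+2.8\chi G_2.$$
By (20), it remains to check that
$$\chi A_0-\tau/3\ge\tfrac2{15}(1-\tau),\qquad2.8\chi\ge r_0(1-\tau).$$
As $\chi$ is concave and $\tau$ is linear in $v$, the two endpoints suffice.

At $v=2/13$ we have $(\chi,\tau)=(11/169,33/169)$. After multiplication by $169$, the inequalities follow from $18.26>272/15$ and $30.8>30.6$. At $v=7/33$ we have $(\chi,\tau)=(91/1089,7/26)$. The left sides exceed $0.13$ and $0.23$, while the right sides are below $0.10$ and $0.17$. ∎

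### E. Proofs of Lemmas 4 and 5

*Lemma 4.* The sensor keeps a buffer, initially equal to the string. Each data block takes the first $b$ bits of the buffer as its message. Afterwards the sensor replaces them by a prefix-free description of $R$. This description has at most $\log_2R+\log_2(b+1)+1$ bits.

Let $L_k$ be the net number of bits removed in the first $k$ blocks, with $L_0=0$. Then
$$2^{-\rho(L_k-L_{k-1})}\le4(b+1)^2(R2^{-b})^\rho.$$
Let $L=L_j$ be the largest of the $L_k$. The trailer consists of $j$, $L$, and the first $b$ bits of the buffer after block $j$.

The controller decodes backwards from $k=j$. Suppose it knows the first $b+L-L_k$ bits of the buffer after block $k$. These contain the description of that block's rank, whose length is $b+L_{k-1}-L_k$. The rank identifies the message. So the controller knows the first $b+L-L_{k-1}$ bits of the preceding buffer. At $k=0$ it has the first $b+L$ bits of the string.

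We now choose the weights $\tau$. At time $t=k\ell$, let $D_t$ be the sum of the values of $D$ so far, and put
$$f_k=F_{\delta_1}(\gamma_\rho t-D_t,\ \gamma t-\lambda S_t).$$
The next block uses as $\tau$ the second component of the gradient of $F_{\delta_1}$ at this point. Let $\Delta$ be the difference between the increments of the two arguments. Hoeffding's lemma, together with the trivial bound by the larger increment, gives
$$e^{f_{k+1}-f_k}\le\Theta\,e^{\min(\delta_1\Delta^2,|\Delta|)}\le\Theta\big(1+\delta_1\Delta^2e^{|\Delta|}\big).$$

Fix $\ell$ in Lemma 3 with $16(b+1)^2e^{-\eta\ell}\le1$. By the uniform moment bounds, we can then fix $\delta_1$ so that (8) holds with $e^{f_{k+1}-f_k}$ in place of $\Theta$ and $2e^{-\eta\ell}$ on the right. Iterating conditional expectations shows that
$$\mathbb E_{\rm d}e^{f_k},\qquad\mathbb E_{\rm a}e^{f_k+S_t},\qquad\mathbb E_{\rm d}\big[e^{f_k+D_t}2^{-\rho L_k}\big]$$
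are all at most $e^{f_0}2^{-k}$. The soft maximum dominates both of its arguments, and $L\ge L_{n/\ell}$. This proves (9) and (10), with $\eta$ now equal to $(\log2)/\ell$. ∎

*Lemma 5.* Send $\pm g$ from Appendix C in successive periods of $n_0$ slots. Stop when the log-likelihood ratio has modulus at least $c$, and decide by its sign.

Let $Q_k$ be the log-likelihood ratio in favor of the true bit after $k$ periods. Given the environment, it is $\mathcal N(2G,4G)$, where $G=\sum G_i''$. Since $2\nu(1-\nu)=1/3$, (15) gives
$$\mathbb Ee^{-\nu Q_k}=\mathbb Ee^{-(1-\nu)Q_k}=\mathbb Ee^{-G/3}\le e^{-(\gamma+2\eta)kn_0}.$$
Hence
$$\Pr(T>kn_0)\le e^{\nu c-(\gamma+2\eta)kn_0},\qquad\Pr(T=kn_0,\text{ error})\le e^{-(1-\nu)c-(\gamma+2\eta)kn_0}.$$
Multiply by $e^{\gamma(k+1)n_0}$ and sum over $k$. ∎

### F. Proof of Lemma 6

After a refinement, the overflow ratio at time $t$ is $1$. Ignore the floor $q_0$ for the moment. At time $t+n$, the log-radii are $q+\Delta$ plus the common shift $i+\log(2\sqrt K)$. Here $\Delta$ is $n\bar a$ with $(L\log2)/d_j$ subtracted from coordinate $j$.

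As $\|\Delta\|\le Cn$, a small $\delta$ ensures $F_\delta(q+\Delta)\le F_\delta(q)+\langle p,\Delta\rangle+1$. Give each eigenvalue in group $k$ the weight $2p_k/(d_k\rho')$. These weights lie in $[0,1]$ and sum to $2/\rho'$. By (2),
$$2\langle p,\Delta\rangle\le n\big(\rho'h(2/\rho')+2\varepsilon\big)-\rho'L\log2.$$
Also $e^{2i}\le e^2\omega^{10}$. The floor costs at most a factor $2$ and an additive $C'$, because $(x+y)^{2/\delta}\le2x^{2/\delta}+C'y^{2/\delta}$.

After a zoom-out, $i>\bar S/10$ implies that the new overflow ratio is at most $e^{1-\bar S/10}\omega$. The potential at time $t$ is therefore multiplied by at most $e^{10-0.8\bar S}\le e^{10-\lambda\bar S}$.

Combining the two cases with (12) gives
$$\Phi^+(t+n)\le\Big\{C\Phi(t)\big[e^{n(\rho'h(2/\rho')+2\varepsilon)}2^{-\rho'L}+e^{n(2a_1+2\varepsilon)-\lambda\bar S}\big]+C'\Big\}\prod_{r=t}^{t+n-1}\Xi(r).$$
The product is independent of the frame, and its mean is at most $e^{\varepsilon n}$. Since $L\ge0$,
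$$\mathbb E2^{-\rho'L}\le(\mathbb E2^{-\rho L})^{\min(1,\rho'/\rho)}.$$
So (10) and (11) handle the first term in brackets. For the second, (9) gives
$$\mathbb E_{\rm d}e^{\gamma n-\lambda\bar S}\le Ce^{-\eta n}+e^{\gamma n-\lambda n^2}\le Ce^{-\eta n}.\tag{21}$$
This proves the lemma. ∎

### G. Proof of Lemma 7

*1) Drift.* A move consists of one or two transmissions. Given the history at its start, each transmission is independent of the plant noise from then on. By (12), the free growth of all existing potentials over a transmission of length $T$, together with the factor $e^{\varepsilon T}$, has conditional mean at most $e^{\gamma T}$.

Accordingly, give each outcome of a transmission the *weight* $\mathbb E[e^{\gamma T};\text{outcome}]$. Uniform bounds on the weights of successive transmissions multiply. By Lemma 5, a bit has weight at most $C\zeta^\nu$, and a wrong bit has weight at most $C\zeta^{\nu-1}$. By (9), an abandoned frame has weight at most
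$$\sum_t\mathbb E_{\rm d}e^{\gamma t-\lambda(S_t+c)}\le C\zeta^{-\lambda}\quad\text{in data mode,}$$
$$\sum_te^{\gamma(t+\ell)}\Pr\nolimits_{\rm a}(S_t\ge-c)\le C\zeta^{\bar\lambda}\quad\text{in alarm mode.}$$

The table lists all outcomes of a move except a completed frame. Its last column is read from (13).

| Stack | Outcome | Weight, up to $C$ | Factor on $V$, at most |
|---|---|---|---|
| valid | pointer rises | $\zeta^\nu$ | $\zeta^{-\bar\lambda}$ |
| valid | "down" received | $\zeta^{\nu-1}$ | $\zeta^\lambda$ |
| valid | correct bit pushed | $\zeta^{2\nu}$ | $2\zeta^{-\lambda}$ |
| valid | wrong bit pushed | $\zeta^{2\nu-1}$ | $\zeta^{\bar\lambda}$ |
| valid | frame abandoned | $\zeta^{\nu-\lambda}$ | $1$ |
| invalid | "down" received | $\zeta^\nu$ | $\zeta^{-\bar\lambda}$ |
| invalid | pointer rises | $\zeta^{\nu-1}$ | $\zeta^{\bar\lambda}$ |
| invalid | bit pushed | $\zeta^{2\nu-1}$ | $\zeta^{\bar\lambda}$ |
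| invalid | frame abandoned | $\zeta^{\nu-\lambda}$ | $1$ |

Since $\nu<\bar\lambda$ and $2\nu<\lambda$, the product in each row tends to $0$ as $c\to\infty$. Fix $c$ so that the rows contribute at most $\eta_0V/2$ in total, and so that $\zeta^{\bar\lambda}\ge4K$.

A completed data frame multiplies the old terms of $V$ by at most $e^{-\lambda\bar S}$ and adds the term $\zeta^m\Phi^+$. At its start, the controller's tracker has potential $\Phi_N\le V$. By (21) and Lemma 6, its contribution is at most
$$C\zeta^{\nu+m}e^{-\eta n}V+C'.$$
A completed alarm frame has $S_n\ge-c$, so its height is at most $3+S_n/c$. By (9), it contributes at most $C\zeta^3e^{-\eta n}V$. As $m=O(\log n)$, a large $n$ brings both coefficients of $V$ below $\eta_0/2$. Finally, choose $\delta$ by Lemma 6.

*2) Estimation error.* Let $k$ be the length of the longest valid prefix that is empty or ends with a complete trailer. Let $(\hat\xi^\circ,q^\circ)$ be its tracker. At most one frame and $m$ bits lie between $k$ and $k^*$, so $\pi_{k^*}-\pi_k\le C'$. Thus (13) gives
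$$\Phi_k\,\zeta^{\bar\lambda(\pi-\pi_k)}\le C'V.$$

The controller's tracker arises from $(\hat\xi^\circ,q^\circ)$ by further updates, which may be wrong. Each update multiplies the radii by at most $b_0=2\sqrt Ke^{\bar S/10}\ge2$. It moves the center in group $j$ by at most $\frac12b_0e^{q_j}$. Free evolution preserves these relative bounds. Summing a geometric series gives
$$\|\hat\xi_j-\hat\xi_j^\circ\|\le e^{q_j^\circ}\prod b_0,$$
where the product runs over these updates.

Each of their frames lies between $\pi_k$ and $\pi$, and $b_0^2=4Ke^{\bar S/5}$ is at most $\zeta^{\bar\lambda}$ raised to the frame's height. Hence $\prod b_0^2\le\zeta^{\bar\lambda(\pi-\pi_k)}$. Both $e^{2q_j^\circ}$ and $\|\xi_j-\hat\xi_j^\circ\|^2$ are at most $\Phi_k$, so $\|\xi-\hat\xi\|^2\le C'V$. ∎

### H. Proof of Theorem 1

*1) Sufficiency.* Use the protocol of Section IV with $\eta_0\sum_{d\ge1}e^{-\varepsilon d}\le1/2$. Every transmission is feasible from an empty battery, so (3) holds.

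Let $\bar V(t)=\mathbb E[V(t);\text{a move starts at }t]$. Assumption 1 gives $\bar V(0)<\infty$. For $t\ge1$, Lemma 7 gives
$$\bar V(t)\le\sum_{d=1}^te^{-\varepsilon d}\big(\eta_0\bar V(t-d)+C'\big).$$
By induction, $\bar V$ is bounded.

The growth factors in (12) are at least $1$, and the total weight of a move is at most $C'$. So a move starting at time $t-d$ satisfies
$$\mathbb E[V(t);T>d\mid\mathcal F_{t-d}]\le C'e^{-\varepsilon d}V(t-d).$$
Summing over $d$ bounds $\mathbb EV(t)$ uniformly in $t$. By Lemma 7, $\mathbb E\|\xi(t)-\hat\xi(t)\|^2$ is bounded too.

The controller knows $\mathbf x-\xi$, which is a linear function of its past actions. Choose $\mathbf G$ so that $\mathbf A-\mathbf B\mathbf G$ has spectral radius below $1$, and apply $\mathbf u=-\mathbf G(\hat\xi+\mathbf x-\xi)$. Then
$$\mathbf x(t+1)=(\mathbf A-\mathbf B\mathbf G)\mathbf x(t)+\mathbf B\mathbf G(\xi(t)-\hat\xi(t))+\mathbf w(t).$$
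Minkowski's inequality gives $\sup_t\mathbb E\|\mathbf x(t)\|^2<\infty$.

*2) Necessity.* Condition $\mathbf x(0)$ on a set of positive probability that lies in a ball of radius $r$ and on which its density is bounded. This increases second moments by at most a constant factor. Fix the plant noise and any randomness used by the policy. The sensor is then an $n$-slot encoder from level $\theta$ with seed $U=\mathbf x(0)$. For fixed outputs and environment, $\mathbf x(n)=\mathbf A^nU+\mathbf c$, where $\mathbf c$ does not depend on $U$.

Put $s=2/\rho$ and $\Upsilon=(1+\|\mathbf x(n)\|)^s$. Hölder's inequality gives
$$(\mathbb E_UW^\beta)^{1/\beta}\le\mathbb E_U[W\Upsilon^\rho]\,(\mathbb E_U\Upsilon^{-1})^\rho.\tag{22}$$
Let the $t_i$ attain the maximum in (2). Let $\varsigma_i$ be the singular values of $\mathbf A^n$ in decreasing order. Yamamoto's theorem [19] states that $\varsigma_i^{1/n}\to|\mu_i|$. In singular coordinates,
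$$\mathbb E_U\Upsilon^{-1}\le C\prod_i\int_{-r}^r(1+|\varsigma_ix+c_i|)^{-t_i}dx.$$
Each integral is at most $2r$. When $\varsigma_i\ge1$, Jensen's inequality also bounds it by $C(\log(2+\varsigma_i)/\varsigma_i)^{t_i}$. Thus $\mathbb E_U\Upsilon^{-1}\le e^{-nh(s)+o(n)}$, uniformly in $\mathbf c$.

Integrate (22) over the outputs and average over everything else. This gives
$$J_n(\rho,\theta)\le e^{-n\rho h(2/\rho)+o(n)}\,\mathbb E(1+\|\mathbf x(n)\|)^2.$$
Lemma 2 completes the proof. ∎

### I. Proof of Corollary 1

(a) The battery is full after every slot, so repeating a one-slot encoder gives $J_n(\rho,\theta)\le J_1(\rho,\theta)^n$. Appendix B gives the reverse inequality. For fixed $\mathbf H$, $-\log J_1$ is Gallager's function maximized over the input law. This equals $\rho$ times the Rényi capacity of order $1/(1+\rho)$.

(b) By dynamic programming, $V_n(\theta)$ is the infimum of $\mathbb Ee^{-\sum\psi(G_i)}$ over allocations from level $\theta$. It is supermultiplicative in $n$, so the limit exists. The upper bound is Lemma 1. For the lower bound, independent QPSK symbols turn any allocation into an encoder with $D_\rho=\sum2\varphi_\rho(G_i/2)$.

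(c) By (3), the energy spent in $n$ slots is at most $\theta+\sum_{t<n}\min(\alpha(t),\theta)$. Lemma 1 and $\Psi_\rho(G)\le\kappa G$ give the first inequality. For the second, spend $\min(\alpha(t-1),\theta)$ in slot $t$ on independent signs, split equally among the $2N$ real coordinates. The received energy $G$ in a slot is at most $2\sigma^2\theta$. By (18) and $\frac43k\le\frac4{81}$, the slot contributes at least
$$\kappa G-\frac4{81}\cdot\frac{G^2}{2N}\ge\kappa G-\frac{\sigma^4\theta^2}{10N}$$
to $D_\rho$. ∎
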